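# Accelerated Douglas–Rachford methods with optimal rates independent of the operator norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex-concave saddle-point problems with a strongly convex primal functional and a linear coupling operator $K$. The accelerated Douglas–Rachford method of Bredies and Sun solves them with an error bound of order $\|K\|^2/k^2$. We give a Douglas–Rachford method for which $\|K\|$ is replaced by an effective norm that describes how the solution is distributed over the spectrum of $K^*K$. The effective norm never exceeds $\|K\|$ and is finite for unbounded operators as well. In particular, a solution in the domain of $(K^*K)^{s/2}$, $s>1$, is approximated at the rate $O(k^{-2s/(1+s)})$, uniformly in $K$. A lower bound shows that these estimates are optimal among deterministic methods. We also provide a parameter-free variant that loses only a doubly logarithmic factor, and a preconditioned variant that depends on the quality of the preconditioner rather than on its norm.

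## 1. Introduction

This paper deals with the saddle-point problem

$$\min_x\ \max_y\ \langle Kx,y\rangle+F(x)-G(y). \tag{1}$$

Here $F$ and $G$ are proper, convex, lower semi-continuous functionals on real Hilbert spaces $X$ and $Y$, and $F$ is strongly convex with modulus $\gamma_1>0$. The linear operator $K$ is only assumed to be closed and densely defined. We look for methods built from the proximal mappings of $F$ and $G$ and from linear solves with $I+\kappa K^*K$, $\kappa>0$.

For bounded $K$, Bredies and Sun [3, Proposition 5 and Theorem 3] constructed such a method. Its primal iterates satisfy $\|x^k-x^*\|^2=O(1/k^2)$, its dual iterates converge weakly, and its ergodic restricted gaps are $O(1/k^2)$. With initial step sizes $\sigma_0,\tau_0$, its acceleration parameter must stay below $2\gamma_1/(1+\sigma_0\tau_0\|K\|^2)$. The gap bound therefore contains a term of order $\|K\|^2R^2/(\gamma_1k^2)$, where $R$ is the radius of the dual test set. Thus, although $K$ is treated implicitly, the guarantee degenerates when a discretized differential operator is refined.

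We remove this dependence in four steps. First, we give an iteration in which $\|K\|^2$ is replaced by

$$\mathcal N_k^2=\inf_{\lambda>0}\Big\{\lambda^2+\frac{\gamma_1k}{R}\,\varphi(\lambda)\Big\}.$$

Here $\varphi(\lambda)$ bounds the norm of the part of $Kx$ with frequency above $\lambda$, for $x$ the solution or a primal test point (Theorem 1). Second, a schedule that does not depend on the number of iterations gives the rate $\min\{k^{-2s/(1+s)},\|K\|^2k^{-2}\}$ for smoothness $s>1$. For bounded $K$, it has all three convergence properties above (Theorem 2). Third, we treat unknown parameters (Theorem 3) and inexact linear solves (Proposition 2). Fourth, we prove a matching lower bound for every profile $\varphi$ (Theorem 4).

Many other methods attain $O(1/k^2)$ under one-sided strong convexity. They include FISTA on the dual problem [2], the Chambolle–Pock method [5], accelerated three-operator splitting [7], and the non-ergodic schemes of [14]; see [6] for recent work with an additional smooth term. When applied to (1), these require a bounded operator and their bounds involve $\|K\|$. For methods that only multiply by $K$ and $K^*$, this is unavoidable [13]. Proposition 3 shows that smoothness of the solution does not help such methods.

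Two works are closest to ours. Jacobs, Léger, Li and Osher [9] obtain grid-independent rates for a method equivalent to Douglas–Rachford splitting: $O(1/k)$ for solutions in $\operatorname{dom}K$, and $O(k^{-2/3})$ for total-variation denoising with jumps. Valkonen and Pock [15] obtain mixed rates $O(1/k^2)+O(1/k)$ for bounded $K$ and strong convexity on a subspace. The expression under the infimum above has this mixed form, with a spectral subspace that is optimized. We know of no earlier exponent greater than one for (1) that holds uniformly in $K$.

Several of our tools are borrowed. Restarting under growth conditions goes back to [11]; see also [1]. Spectral filters are standard in regularization theory [8]. Bisection driven by a computable certificate follows an idea of Carmon and Hinder [4]. The preconditioning device is that of [3], and the lower bounds use the resisting-oracle technique of [12, 16].

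Section 2 treats a single Douglas–Rachford step for closed operators. Section 3 contains the accelerated methods and their analysis, and Section 4 the lower bounds. Section 5 summarizes the results.

## 2. The basic iteration for closed operators

Let $W=\operatorname{dom}K\times\operatorname{dom}K^*$ and $Z=W\cap(\operatorname{dom}F\times\operatorname{dom}G)$. For $z'=(x',y')\in\operatorname{dom}F\times\operatorname{dom}G$ and $z=(x,y)\in Z$, put

$$\ell(z',z)=F(x')-F(x)+\langle K^*y,x'-x\rangle+G(y')-G(y)-\langle Kx,y'-y\rangle .$$

This expression is convex in $z'$. For bounded $K$ it equals $\mathcal L(x',y)-\mathcal L(x,y')$, where $\mathcal L$ is the function in (1). The restricted gap for $X_0\times Y_0\subset Z$ is

$$\mathfrak G_{X_0\times Y_0}(z')=\sup_{z\in X_0\times Y_0}\ell(z',z).$$

A *saddle point* is a pair $z^*=(x^*,y^*)\in W$ with $-K^*y^*\in\partial F(x^*)$ and $Kx^*\in\partial G(y^*)$. By strong convexity,

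$$\ell(z',z^*)\ge\tfrac{\gamma_1}{2}\|x'-x^*\|^2 . \tag{2}$$

As $\ell$ is antisymmetric on $Z\times Z$, all saddle points share the same $x^*$.

For step sizes $\sigma,\tau>0$, set $\kappa=\sigma\tau$, $\alpha=\tau/\sigma$ and $T=I+\kappa K^*K$. For $(a,b)\in W$, define

$$\|a\|_\kappa^2=\|a\|^2+\kappa\|Ka\|^2,\qquad \|b\|_\kappa^2=\|b\|^2+\kappa\|K^*b\|^2,\qquad \mathcal E(a,b)=\alpha\|a\|_\kappa^2+\|b\|_\kappa^2 .$$

The Douglas–Rachford step [10] maps $w=(u,v)\in W$ to $z^+=(x^+,y^+)$ and $w^+=(u^+,v^+)=w+(d,e)$, where

$$\left\{\begin{aligned}x^+&=(I+\sigma\partial F)^{-1}(u-\sigma K^*v), & d+\sigma K^*e&=x^+-u,\\ y^+&=(I+\tau\partial G)^{-1}(v+\tau Ku), & e-\tau Kd&=y^+-v.\end{aligned}\right. \tag{DR}$$

The linear system has a unique solution $(d,e)\in W$, obtained from one solve with $T$. Indeed, the Riesz theorem gives a unique $d\in\operatorname{dom}K$ with

$$\langle d,a\rangle_\kappa=\langle x^+-u,a\rangle-\sigma\langle y^+-v,Ka\rangle\qquad\text{for all }a\in\operatorname{dom}K.$$

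With $e=y^+-v+\tau Kd$, this identity says that $e\in\operatorname{dom}K^*$ and $d+\sigma K^*e=x^+-u$. In the variables $(u-\sigma K^*v,\,v+\tau Ku)$, the step (DR) is the basic iteration of [3]. The next lemma extends [3, Lemma 2] to our setting.

**Lemma 1.** *The vectors $\xi=-K^*v^+-d/\sigma$ and $\eta=Ku^+-e/\tau$ satisfy $\xi\in\partial F(x^+)$ and $\eta\in\partial G(y^+)$. For $z=(x,y)\in W$,*

$$2\tau\big[\langle\xi+K^*y,x^+-x\rangle+\langle\eta-Kx,y^+-y\rangle\big]=\mathcal E(w-z)-\mathcal E(w^+-z)-\mathcal E(w^+-w). \tag{3}$$

*For $z\in Z$,*

$$2\tau\,\ell(z^+,z)+\gamma_1\tau\|x^+-x\|^2+\mathcal E(w^+-z)+\mathcal E(w^+-w)\le\mathcal E(w-z). \tag{4}$$

*Proof.* The linear system reads

$$x^+=u^++\sigma K^*e,\qquad y^+=v^+-\tau Kd. \tag{5}$$

Hence $\xi=(u-\sigma K^*v-x^+)/\sigma$ and $\eta=(v+\tau Ku-y^+)/\tau$, which gives the inclusions. With $(a,b)=w^+-z$, the bracket in (3) equals

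$$\langle -d/\sigma-K^*b,\ a+\sigma K^*e\rangle+\langle Ka-e/\tau,\ b-\tau Kd\rangle=-\tfrac1\sigma\langle d,a\rangle_\kappa-\tfrac1\tau\langle e,b\rangle_\kappa .$$

Polarization yields (3). By the subgradient inequalities, the bracket is at least $\ell(z^+,z)+\frac{\gamma_1}2\|x^+-x\|^2$. This gives (4). ∎

## 3. Acceleration strategies

Acceleration requires the weight $\alpha$ in $\mathcal E$ to grow. Strong convexity controls $\|x^+-x\|$, whereas $\mathcal E$ also contains $\|K(u-x)\|$. Comparing these two norms directly costs a factor $\|K\|$. We avoid this by occasionally smoothing the primal variable.

### 3.1. Smoothing and the effective norm

Let $E$ be the spectral measure of $|K|=(K^*K)^{1/2}$. For $x\in\operatorname{dom}K$ and $\lambda>0$, define the *tail*

$$t(x,\lambda)=\|KE((\lambda,\infty))x\|=\Big(\int_{(\lambda,\infty)}\omega^2\,d\|E_\omega x\|^2\Big)^{1/2}.$$

**Definition 1.** The *effective norm* associated with $\varphi:(0,\infty)\to[0,\infty)$ is

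$$\mathcal N(\theta)=\inf_{\lambda>0}\big(\lambda^2+\theta\varphi(\lambda)\big)^{1/2},\qquad\theta>0 .$$

The function $\mathcal N$ is nondecreasing, and $\mathcal N(2\theta)\le\sqrt2\,\mathcal N(\theta)$. If $\varphi$ is a supremum of tails, then $\mathcal N\le\|K\|$. Moreover, $t(x,\cdot)\le\varphi$ implies

$$t(x,\lambda)\le\lambda^2/\theta\qquad\text{for all positive }\lambda\ge\mathcal N(\theta). \tag{6}$$

Indeed, if $\lambda>\mathcal N(\theta)$, there is $\lambda'$ with $\lambda'^2+\theta\varphi(\lambda')<\lambda^2$, and then $t(x,\lambda)\le t(x,\lambda')\le\lambda^2/\theta$. The case $\lambda=\mathcal N(\theta)$ follows from the right-continuity of $t(x,\cdot)$.

For $m\ge1$ we use the majority polynomial

$$p_m(\vartheta)=\sum_{i=m}^{2m-1}\binom{2m-1}{i}\vartheta^i(1-\vartheta)^{2m-1-i}.$$

**Lemma 2.** *Let $\kappa=(4\lambda)^{-2}$ and $S=p_m(T^{-1})$. Then $0\le S\le I$, the range of $S$ lies in $\operatorname{dom}K$, and $\|Sa\|_\kappa^2\le2\|a\|^2$ for $a\in X$. For $\tilde x\in X$ and $x\in\operatorname{dom}K$,*

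$$\|S\tilde x-x\|_\kappa^2\le4\big[\|\tilde x-x\|^2+16^{-m}\|x\|^2+\lambda^{-2}t(x,\lambda)^2\big]. \tag{7}$$

*Proof.* Write $\vartheta=(1+\kappa\omega^2)^{-1}$, so that $\|\cdot\|_\kappa^2$ has spectral weight $1/\vartheta$. The number $p_m(\vartheta)$ is the probability of at least $m$ successes in $2m-1$ independent trials with success probability $\vartheta$. It lies in $[0,1]$, and it is at most $2\vartheta$ by Markov's inequality. Thus $p_m(\vartheta)^2/\vartheta\le2$, which proves the first assertions.

For $\omega\le\lambda$ we have $1/\vartheta\le2$. A union bound over the sets of $m$ failures also gives

$$1-p_m(\vartheta)\le\binom{2m-1}{m}(1-\vartheta)^m\le(4\kappa\omega^2)^m\le4^{-m}.$$

For $\omega>\lambda$ we have $1/\vartheta\le2\omega^2/\lambda^2$. Consequently,

$$\|(I-S)x\|_\kappa^2\le2\cdot16^{-m}\|x\|^2+2\lambda^{-2}t(x,\lambda)^2.$$

Now (7) follows from $S\tilde x-x=S(\tilde x-x)-(I-S)x$. ∎

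### 3.2. Convergence analysis

We group the iterations $k\ge1$ into stages $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$, and write $j(k)$ for the stage containing $k$.

> **sDR: smoothed accelerated Douglas–Rachford iteration for (1)**
>
> **Initialization.** Choose $x^0\in X$, $y^0\in\operatorname{dom}K^*$, $\gamma>0$ and cutoffs $0<\lambda_0\le\lambda_1\le\dots$. Set $\hat x_{-1}=x^0$ and $v^0=y^0$.
>
> **Parameters of stage $j$.**
> $$\sigma_j=\frac{2^{5-j}}{\gamma},\quad \tau_j=\frac{2^{j-9}\gamma}{\lambda_j^2},\quad \kappa_j=\frac1{16\lambda_j^2},\quad T_j=I+\kappa_jK^*K,\quad S_j=p_{j+1}(T_j^{-1}).$$
>
> **Iteration $k\in I_j$.** Put $\tilde w^k=(S_j\hat x_{j-1},v^{k-1})$ if $k=2^j$, and $\tilde w^k=w^{k-1}$ otherwise. Apply (DR) with $\sigma_j,\tau_j$ to $\tilde w^k$. Call the results $z^k=(x^k,y^k)$ and $w^k=(u^k,v^k)$.
>
> **End of stage $j$.** Set $\hat z_j=(\hat x_j,\hat y_j)=2^{-j}\sum_{k\in I_j}z^k$.
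>
> **Output.** The iterates $z^k$ and the means $z^k_{\rm erg}=\sum_{i=1}^k\tau_{j(i)}z^i\big/\sum_{i=1}^k\tau_{j(i)}$.

Applying $S_j$ takes $2j+1$ linear solves. Smoothing therefore adds at most $(1+\log_2k)^2$ solves to the first $k$ steps.

Let $\mathcal E_j$ be the form $\mathcal E$ of stage $j$. Its weight satisfies

$$\alpha_j=2^{2j-14}\gamma^2/\lambda_j^2,\qquad \alpha_{j+1}\le4\alpha_j,\qquad 2^j\gamma\tau_j=32\alpha_j. \tag{8}$$

For $z=(x,y)\in Z$, set

$$Q_J(z)=\|y-y^0\|_{\kappa_0}^2+2^{-12}\gamma^2\Big[\frac{\|x-x^0\|^2+\|x\|^2}{\lambda_0^2}+\sum_{j=0}^J\frac{4^j\,t(x,\lambda_j)^2}{\lambda_j^4}\Big].$$

For the rest of this subsection, assume $\gamma\le\gamma_1$.

**Proposition 1.** *For $k\in I_J$ and $z\in Z$,*

$$\ell(z^k_{\rm erg},z)\le\frac{2^{10}\lambda_J^2\,Q_J(z)}{\gamma k^2}. \tag{9}$$

*If $z^*$ is a saddle point, then $\mathcal E_J(\tilde w^k-z^*)$, $\mathcal E_J(w^k-z^*)$ and $16\alpha_J\|\hat x_J-x^*\|^2$ are all at most $Q_J(z^*)$, and*

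$$\gamma\|x^k-x^*\|^2\le\frac{2^{17}\lambda_J^2\,Q_J(z^*)}{\gamma k^2}. \tag{10}$$

*Proof.* Put

$$a_i=\tfrac12\gamma_1\tau_{j(i)}\|x^i-x\|^2,\qquad b_j=4\alpha_j\big[16^{-j-1}\|x\|^2+\lambda_j^{-2}t(x,\lambda_j)^2\big].$$

By (8) and Jensen's inequality,

$$4\alpha_{j+1}\|\hat x_j-x\|^2\le16\alpha_j\|\hat x_j-x\|^2\le\sum_{i\in I_j}a_i. \tag{11}$$

Since $\kappa_j\le\kappa_{j-1}$, the estimates (7) and (11) give, for $j\ge1$,

$$\mathcal E_j(\tilde w^{2^j}-z)\le\|v^{2^j-1}-y\|_{\kappa_{j-1}}^2+\sum_{i\in I_{j-1}}a_i+b_j. \tag{12}$$

The first term on the right is at most $\mathcal E_{j-1}(w^{2^j-1}-z)$. For $j=0$, (7) gives

$$\mathcal E_0(\tilde w^1-z)\le\|y^0-y\|_{\kappa_0}^2+4\alpha_0\|x^0-x\|^2+b_0.$$

Now sum (4) over the steps $1,\dots,k$, using (12) at each change of stage. Step $i$ contributes $2a_i$ to the left-hand side, and (12) consumes at most half of this. As $\sum_j\alpha_j16^{-j-1}\le\alpha_0$, we obtain

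$$\mathcal E_J(w^k-z)+\sum_{i=1}^k\big[2\tau_{j(i)}\ell(z^i,z)+a_i+\mathcal E_{j(i)}(w^i-\tilde w^i)\big]\le Q_J(z). \tag{13}$$

From $2^{j(i)}\ge i/2$ we get $2\sum_{i\le k}\tau_{j(i)}\ge2^{-10}\gamma k^2/\lambda_J^2$. Convexity of $\ell(\cdot,z)$ then yields (9).

For $z=z^*$, all terms in (13) are nonnegative by (2). This bounds $\mathcal E_J(w^k-z^*)$. Stopping the same summation just before step $k$ bounds $\mathcal E_J(\tilde w^k-z^*)$. The bound on $\hat x_J$ follows from (11) and from (13) at the end of stage $J$.

Finally, $x^*=(I+\sigma_J\partial F)^{-1}(x^*-\sigma_JK^*y^*)$. Write $\tilde w^k=(u,v)$. The resolvent is nonexpansive and $\alpha_J\sigma_J^2=\kappa_J$, so

$$\|x^k-x^*\|^2\le2\|u-x^*\|^2+2\sigma_J^2\|K^*(v-y^*)\|^2\le2Q_J(z^*)/\alpha_J .$$

Since $2^J\ge k/2$, this proves (10). ∎

Let $X_0\times Y_0\subset Z$ be bounded in the graph norms of $K$ and $K^*$. For bounded $K$, this is ordinary boundedness. Choose $R>0$, $D\ge0$ and $\varphi$ such that all $(x,y)\in X_0\times Y_0$ satisfy

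$$\|y-y^0\|\le R,\qquad \|K^*(y-y^0)\|^2+\gamma^2\big(\|x-x^0\|^2+\|x\|^2\big)\le D^2,\qquad t(x,\cdot)\le\varphi. \tag{14}$$

To estimate $\|x^k-x^*\|$, one may take $X_0\times Y_0=\{z^*\}$.

**Theorem 1.** *Fix $k\ge1$ and put $\mathcal N_k=\mathcal N(\gamma k/R)$. Run sDR with a constant cutoff $\lambda>0$ such that $\lambda\ge\mathcal N_k$. Then*

$$\mathfrak G_{X_0\times Y_0}(z^k_{\rm erg})\le2^{11}\,\frac{\lambda^2R^2+D^2}{\gamma k^2}.$$

*If $X_0\times Y_0$ contains a saddle point, then $\gamma\|x^k-x^*\|^2$ obeys the same bound with $2^{18}$ in place of $2^{11}$.*

*Proof.* Let $J=j(k)$ and $z\in X_0\times Y_0$. By (6), $t(x,\lambda)\le\lambda^2R/(\gamma k)$. Since $\sum_{j\le J}4^j\le2k^2$, the tails contribute at most $2^{-11}R^2$ to $Q_J(z)$. Hence $\lambda^2Q_J(z)\le2(\lambda^2R^2+D^2)$. Insert this into (9) and (10). ∎

Under a smoothness condition, the cutoffs can be chosen without reference to $k$.

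**Theorem 2.** *Let $s>1$ and $R_s=\sup_{x\in X_0}\||K|^sx\|<\infty$. Let $L\in[1,\infty]$ satisfy $L\ge\|K\|$, with $L=\infty$ if $K$ is unbounded. Run sDR with $\lambda_j=\min\{2^{j/(1+s)},L\}$.*

1. *There is a constant $C_s$, depending only on $s$, such that for all $k\ge1$,*
$$\mathfrak G_{X_0\times Y_0}(z^k_{\rm erg})\le C_s\,\frac{R^2+D^2+\gamma^2R_s^2}{\gamma}\,\min\Big\{k^{-2s/(1+s)},\frac{L^2}{k^2}\Big\}.$$
*If $X_0\times Y_0$ contains a saddle point, the same bound holds for $\gamma\|x^k-x^*\|^2$.*

2. *If $L<\infty$ and a saddle point exists, then $y^k$ and $y^k_{\rm erg}$ converge weakly to some $y^*$ such that $(x^*,y^*)$ is a saddle point.*

*Proof.* Stages with $\lambda_j=L$ have zero tail. For the others, $4^j=\lambda_j^{2+2s}$. Summing a geometric series gives

$$\sum_j\frac{4^j\,t(x,\lambda_j)^2}{\lambda_j^4}\le\int\omega^2\sum_{j:\ 2^{j/(1+s)}<\omega}2^{j(2s-2)/(1+s)}\,d\|E_\omega x\|^2\le\frac{\||K|^sx\|^2}{1-4^{-(s-1)/(s+1)}}.$$

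Moreover, $\lambda_{j(k)}^2\le\min\{k^{2/(1+s)},L^2\}$. Part 1 follows from Proposition 1.

Now let $L<\infty$. Then eventually $\kappa_j=\kappa=(4L)^{-2}$, while $\sigma_j\to0$ and $\tau_j\to\infty$. Every saddle point $z'$ satisfies $\sup_JQ_J(z')<\infty$. In particular, $x^k\to x^*$ and $(v^k)$ is bounded. With $(d^k,e^k)=w^k-\tilde w^k$, (13) shows that

$$\kappa\|d^k/\sigma_{j(k)}\|^2+\|\tau_{j(k)}Kd^k\|^2+\|e^k\|_\kappa^2\to0 .$$

By (5), $y^k-v^k\to0$ and $x^k-u^k\to0$. The subgradients from Lemma 1 therefore satisfy $\xi^k+K^*y^k\to0$ and $\eta^k\to Kx^*$. The graph of a subdifferential is sequentially closed when one component converges strongly and the other weakly. Hence every weak cluster point $y'$ of $(y^k)$ gives a saddle point $z'=(x^*,y')$.

For such $z'$, the sequence $\mathcal E_{j(k)}(w^k-z')$ is nonincreasing within each stage. By (12) and (13), its increases between stages are summable, so it converges. Subtracting these sequences for two cluster points $y',y''$ shows that $\langle v^k,y'-y''\rangle_\kappa$ converges. Evaluating the limit along both subsequences gives $y'=y''$. Thus $(y^k)$ converges weakly. Its weighted means have the same weak limit, because the weights have infinite sum. ∎

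**Remark 1.** For bounded $K$, the hypotheses of Theorem 2 hold for every bounded test set. The iteration then has the convergence properties of [3, Proposition 5 and Theorem 3] without further assumptions. The gain in the bounded case can be arbitrarily large. For example, at $k=\|K\|^2$, both the basic and the accelerated bounds of [3] are of order $1/k$, whereas $s=2$ gives $k^{-4/3}$.

If $Y_0$ is a whole ball, then $D$ grows with $\|K\|$. The full primal objective $P(x)=F(x)+G^*(Kx)$ can nevertheless be estimated without $\|K\|$.

**Corollary 1.** *Let $z^*$ be a saddle point, $Q=Q_J(z^*)$ and $\hat u_J=2^{-J}\sum_{k\in I_J}u^k$. Suppose that $G^*$ is $L_G$-Lipschitz, and that $F$ is $L_F$-Lipschitz on a set containing $\hat x_J$ and $\hat u_J$. Then*

$$P(\hat u_J)-P(x^*)\le\frac{2^9\lambda_J^2}{\gamma\,4^J}\Big[Q+\|y^*\|_{\kappa_J}^2+2\sqrt Q\,\big(L_G+\sqrt{\kappa_J}\,L_F\big)\Big].$$

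*Proof.* Put $n=2^J$ and omit the stage index. Since $y^k\in\partial G^*(\eta^k)$, the bracket in (3) for $z=(x^*,0)$ is at least $F(x^k)+G^*(\eta^k)-P(x^*)$. Let $\hat\eta$ be the mean of the $\eta^k$ over the stage. Summation and convexity give

$$F(\hat x)+G^*(\hat\eta)-P(x^*)\le\frac{\mathcal E(\tilde w^n-(x^*,0))}{2n\tau}\le\frac{Q+\|y^*\|_\kappa^2}{n\tau}.$$

By Proposition 1, $\delta=v^{2n-1}-v^{n-1}$ satisfies $\|\delta\|_\kappa\le2\sqrt Q$. By (5) and the definition of $\eta$,

$$\hat x-\hat u=\frac{\kappa K^*\delta}{n\tau},\qquad \hat\eta-K\hat u=-\frac{\delta}{n\tau}.$$

The Lipschitz bounds and $n\tau=2^{-9}\gamma4^J/\lambda_J^2$ finish the proof. ∎

**Remark 2.** Consider $L^2$-TV denoising on a torus, without discretization, so that $K=\nabla$. Suppose there is a saddle point for which $g=\nabla x^*$ is bounded and of bounded variation. This allows kinks in $x^*$, but no jumps. Then

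$$\|g(\cdot+h)-g\|_{L^2}^2\le2\|g\|_{L^\infty}\|g(\cdot+h)-g\|_{L^1}=O(|h|).$$

Averaging Parseval's identity over $|h|\le1/\lambda$ gives $t(x^*,\lambda)=O(\lambda^{-1/2})$. Theorem 1 and Corollary 1, with $\lambda$ of order $k^{2/5}$, yield the rate $O(k^{-6/5})$ for the squared distance and for the objective.

### 3.3. Unknown parameters

We now dispense with knowledge of $\gamma_1$, $\|K\|$, $R$ and $\varphi$. Consider a run of sDR through stage $J$ with a constant cutoff $\lambda$ and an arbitrary $\gamma>0$. Write

$$n=2^J,\quad \alpha=\alpha_J,\quad (u,v)=\tilde w^n,\quad u'=u^{2n-1},\quad \hat z=\hat z_J,\quad \tilde x=\hat x_{J-1}.$$

The following quantity is computable from the run:

$$\Delta=\sqrt\alpha\,\big(\|u'-u\|_\kappa+\|u-\hat x\|+\|\tilde x-\hat x\|\big)+\|v-y^0\|_\kappa .$$

**Lemma 3.** *If $\gamma\le\gamma_1$ and $z^*$ is a saddle point, then $\Delta\le8\sqrt{Q_J(z^*)}$. For every $\gamma>0$, every $\Lambda\ge\lambda$ and every $z\in Z$,*

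$$\ell(\hat z,z)\le\frac{2^{11}\Lambda^2\big(\Delta^2+\|y-y^0\|_\kappa^2\big)}{\min\{\gamma,\gamma_1\}\,n^2}+\frac{5\Delta\,t(x,\Lambda)}{n}. \tag{15}$$

*Proof.* Let $\gamma\le\gamma_1$. By Proposition 1, (8) and the definition of $Q_J$, each of the numbers

$$\alpha\|u-x^*\|_\kappa^2,\quad \alpha\|u'-x^*\|_\kappa^2,\quad \alpha\|\hat x-x^*\|^2,\quad \alpha\|\tilde x-x^*\|^2,\quad \|v-y^*\|_\kappa^2,\quad \|y^0-y^*\|_\kappa^2$$

is at most $Q_J(z^*)$. The triangle inequality gives the first claim.

For (15), sum (4) over the last stage, which requires no condition on $\gamma$. Use Jensen's inequality, the identity $\sqrt\alpha/\tau_J=4\lambda$, and

$$\|u-x\|_\kappa^2-\|u'-x\|_\kappa^2\le2\|u'-u\|_\kappa\|u-x\|_\kappa.$$

This gives

$$\ell(\hat z,z)+\frac{\gamma_1}2\|\hat x-x\|^2\le\frac{\Delta}{n}\,4\lambda\|u-x\|_\kappa+\frac{512\lambda^2\big(\Delta^2+\|y-y^0\|_\kappa^2\big)}{\gamma n^2}. \tag{16}$$

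Let $\Pi=E([0,\Lambda])$. Since $u=S_J\tilde x$, we can write

$$u-x=\Pi(u-x)+(I-\Pi)S_J(\tilde x-x)-(I-S_J)(I-\Pi)x .$$

The form $16\lambda^2\|\cdot\|_\kappa^2$ has spectral weight $16\lambda^2+\omega^2\le17\max\{\Lambda,\omega\}^2$. Together with Lemma 2 and $\alpha^{-1/2}=2^7\lambda/(\gamma n)$, this yields

$$\begin{aligned}4\lambda\|u-x\|_\kappa&\le5\Lambda\|u-x\|+6\Lambda\|\tilde x-x\|+5\,t(x,\Lambda)\\&\le11\Lambda\|\hat x-x\|+\frac{768\Lambda^2\Delta}{\gamma n}+5\,t(x,\Lambda).\end{aligned}$$

Insert this into (16) and apply Young's inequality in the form

$$\frac{11\Lambda\Delta}{n}\|\hat x-x\|\le\frac{\gamma_1}2\|\hat x-x\|^2+\frac{61\Lambda^2\Delta^2}{\gamma_1n^2}.$$

Since $512+768+61\le2^{11}$, we obtain (15). ∎

Because (15) holds for every $\Lambda\ge\lambda$, a cutoff that is too small does no harm as long as $\Delta$ is small. This justifies the following search.

> **Parameter-free sDR for (1)**
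>
> **Initialization.** Choose $x^0\in X$ and $y^0\in\operatorname{dom}K^*$. For integers $i\ge1$, put $\rho_i=(\log_2(i+1))^{1/3}$.
>
> **Trial $(J,i)$.** Run sDR from $(x^0,y^0)$ through stage $J$, with constant cutoff $2^i$ and $\gamma=1/\rho_i$. Accept $i$ if $\Delta\le\rho_i$.
>
> **Round $J=0,1,2,\dots$** Try $i=1,2,4,8,\dots$ until an index is accepted. If it is not $1$, bisect between a rejected lower index and an accepted upper index until the two are adjacent.
>
> **Output.** The point $\hat z_J$ of the final accepted index in the last completed round.

**Theorem 3.** *Let $X_0\times Y_0\subset Z$ be bounded in the graph norms and contain a saddle point $z^*$. Suppose that $t(x,\cdot)\le\varphi$ for $x\in X_0$, and put $A_k=16+\mathcal N(k)$. Then every round terminates. Once the first round is complete, the output $z^k_{\rm out}$ after a total of $k$ steps (DR) satisfies*

$$\frac{\gamma_1}2\|x^k_{\rm out}-x^*\|^2\le\mathfrak G_{X_0\times Y_0}(z^k_{\rm out})\le C\,\frac{A_k^2\,(\log\log A_k)^3}{k^2}.$$

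*The constant $C$ depends only on $\gamma_1$, $\|x^0\|$, $\|x^*\|$ and $\sup_{y\in Y_0}\big(\|y-y^0\|+\|K^*(y-y^0)\|\big)$.*

*Proof.* Below, $C$ denotes constants with the stated dependence. Let $n=2^J$. If $2^i\ge\mathcal N(n)$, then $t(x^*,2^i)\le4^i/n$ by (6). In trial $(J,i)$ we then have

$$Q_J(z^*)\le B:=\|y^*-y^0\|^2+\|K^*(y^*-y^0)\|^2+\|x^*-x^0\|^2+\|x^*\|^2+1 .$$

Let $\bar\imath$ be the least index with $\rho_{\bar\imath}\ge\max\{1/\gamma_1,8\sqrt B\}$. Let $i_J$ be the least $i\ge\bar\imath$ with $2^i\ge\mathcal N(2^J)$. By Lemma 3, every $i\ge i_J$ would be accepted in round $J$. Hence the round ends after at most $2\log_2i_J+2\le4\rho_{i_J}^3$ trials. Its final index is either $1$ or the successor of a rejected index, and is therefore at most $i_J$.

Let $J$ be the last round completed after $k$ steps, and put $\rho=\rho_{i_{J+1}}$. The indices $i_J$ are nondecreasing, and a trial in round $J'$ takes fewer than $2^{J'+1}$ steps. Thus

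$$n\le k\le32\rho^3n.$$

Apply (15) with $\Lambda=2^{i_J}$. We have $\Delta\le\rho$ and $\min\{\gamma,\gamma_1\}\ge1/\rho$, and (6) gives $t(x,\Lambda)\le\Lambda^2/n$ on $X_0$. Therefore

$$\mathfrak G_{X_0\times Y_0}(z^k_{\rm out})\le C\rho^3\Lambda^2/n^2\le C\rho^9\Lambda^2/k^2 .$$

Finally,

$$\Lambda\le2^{i_{J+1}}\le\max\{2^{\bar\imath},2\mathcal N(2n)\}\le CA_k,$$

which also gives $\rho^3\le C\log\log A_k$. This proves the gap estimate. The distance estimate is (2). ∎

For bounded $K$, one can choose $\varphi$ with $A_k\le16+\|K\|$. The rate is then $O(1/k^2)$, with neither $\gamma_1$ nor $\|K\|$ as input.

### 3.4. Preconditioning

Let $K$ be bounded. For a preconditioner $M\ge T$, the acceleration parameter in [3] must be smaller than $2\gamma_1/\|M\|$. We need only a relative bound. Suppose that the self-adjoint operators $M_j$ satisfy

$$T_j\le M_j\le\beta T_j .$$

Introduce a variable $r\in X$, set to zero at the start of each stage. Omitting the stage index, replace (DR) by

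$$\left\{\begin{aligned}x^+&=(I+\sigma\partial F)^{-1}(u-\sigma K^*v-r), & y^+&=(I+\tau\partial G)^{-1}(v+\tau Ku),\\ g&=x^+-u+r-\sigma K^*(y^+-v), & d&=M^{-1}g,\\ w^+&=(u+d,\ y^++\tau Kd), & r^+&=g-Td.\end{aligned}\right. \tag{pDR}$$

After the last step of a stage, replace $v$ by $v+\tau KT^{-1}r$. The first $k$ steps then involve only $O(\log^2k)$ exact solves.

**Proposition 2.** *If $\gamma\le\gamma_1/\beta$, then (9) and (10) hold for the preconditioned iteration with $\beta Q_J$ in place of $Q_J$. Hence the bounds of Theorem 1 and of part 1 of Theorem 2 hold with an additional factor $\beta$.*

*Proof.* As in [3, Section 2.2], put $H=\kappa^{-1/2}(M-T)^{1/2}$. Consider (1) with the operator $x\mapsto(Kx,Hx)$ and the dual functional $G(y)+\iota_{\{0\}}(q)$, where $\iota_{\{0\}}$ is the indicator function of $\{0\}$. Step (DR) for this problem, with state $(u,v,q)$, gives $Md=g$ and $q^+=\tau Hd$, where $r=\sigma Hq$. It is therefore exactly (pDR).

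Consequently, (4) holds with the same $\ell$ and with the energy

$$\alpha\langle M(u-x),u-x\rangle+\|v-y\|^2+\|q\|^2+\kappa\|K^*(v-y)+r/\sigma\|^2 . \tag{17}$$

At the start of a stage we take $q=0$. Then (17) is at most $\beta\alpha\|u-x\|_\kappa^2+\|v-y\|_\kappa^2$.

At the end of a stage, the correction $b=\tau KT^{-1}r$ solves $b+\kappa K(K^*b-r/\sigma)=0$. Thus $(v+b,K^*(v+b))$ is the orthogonal projection of $(v,K^*v+r/\sigma)$ onto the graph of $K^*$, for the squared norm $\|\cdot\|^2+\kappa\|\cdot\|^2$. It follows that $\|v+b-y\|_\kappa^2$ is at most (17).

The summation in Proposition 1 now applies. The extra factor $\beta$ on the left of (11) is absorbed because $\beta\gamma\le\gamma_1$. The initial term and the $b_j$ are multiplied by at most $\beta$. For (10), nonexpansiveness and $M\ge I$ show that $\|x^+-x^*\|^2$ is at most $2/\alpha$ times (17) at $z=z^*$. ∎

## 4. Lower bounds

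### 4.1. Optimality of the effective norm

The following bound holds even if arbitrary computations with $K$ and $F$ are free.

**Theorem 4.** *Let $\gamma_1,R>0$, $k\ge1$ and $\varphi$ be given, with $\mathcal N_k=\mathcal N(\gamma_1k/R)>0$. Put*

$$\omega=\mathcal N_k/\sqrt2,\qquad X=\mathbb R^{4k+1},\qquad Y=X\times X,\qquad Kx=(\omega x,0),\qquad F=\tfrac{\gamma_1}2\|\cdot\|^2 .$$

*Consider a deterministic method that knows these data, evaluates $(I+\tau\partial G)^{-1}$ at most $k$ times with arbitrary arguments and step sizes, and returns $\bar x\in X$. Then there is a proper, convex, lower semi-continuous $G$ for which (1) has a saddle point $z^*$ with*

$$\gamma_1\|\bar x-x^*\|^2\ge\frac{\mathcal N_k^2R^2}{64\,\gamma_1k^2}.$$

*This saddle point satisfies (14) with $x^0=0$, $y^0=0$, $\gamma=\gamma_1$ and $D=\mathcal N_kR/k$.*

*Proof.* Let $n=2k$, and define $c$ by $c\sqrt n=\omega R/(4\gamma_1k)$. For orthonormal $e_1,\dots,e_n\in X$ and $e_0=0$, the vectors

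$$g_i=(e_i-e_{i-1},\ e_i+e_{i-1}),\qquad 1\le i\le n,$$

are mutually orthogonal, with $\|g_1\|^2=2$ and $\|g_i\|^2=4$ otherwise. Let $V$ be their span. Set $b=\omega cg_1/2$ and $G=\langle b,\cdot\rangle+\iota_V$, and define

$$x^*=c\sum_{i=1}^ne_i,\qquad y^*=-\frac{\gamma_1c}{\omega}\sum_{i=1}^n(n+1-i)\,g_i .$$

Then $-K^*y^*=\gamma_1x^*$ and $Kx^*-b\in V^\perp$, so $z^*$ is a saddle point. Moreover,

$$\|y^*\|\le\frac{2\gamma_1cn^{3/2}}\omega=R,\qquad \|K^*y^*\|=\gamma_1\|x^*\|=\frac{\omega R}{4k}.$$

These give the first two conditions in (14). The tail of $x^*$ vanishes for $\lambda\ge\omega$. For $\lambda<\omega$, the definition of $\mathcal N_k$ gives $\lambda^2+\gamma_1k\varphi(\lambda)/R\ge2\omega^2$, and hence

$$\varphi(\lambda)\ge\frac{\omega^2R}{\gamma_1k}\ge\omega\|x^*\|=t(x^*,\lambda).$$

It remains to choose the $e_i$. We may assume that the method makes exactly $k$ queries. The proximal mapping is

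$$(I+\tau\partial G)^{-1}q=\sum_{i=1}^n\frac{\langle q,g_i\rangle}{\|g_i\|^2}\,g_i-\tau b .$$

At the $l$-th query $q_l$, choose a unit vector $e_l$ orthogonal to $e_1,\dots,e_{l-1}$ and to both components of $q_1,\dots,q_l$. Answer with the sum truncated at $i=l$. After the last query, complete the orthonormal system by vectors $e_{k+1},\dots,e_n$ orthogonal to all query components and to $\bar x$. Each choice imposes at most $4k$ linear conditions, so it is possible in $X$.

By construction, $\langle q_l,g_i\rangle=0$ for $i>l$. All answers are therefore correct for the final $G$. Since $\bar x$ is orthogonal to $e_{k+1},\dots,e_n$, we get $\|\bar x-x^*\|^2\ge kc^2$, which is the assertion. ∎

**Remark 3.** With $\gamma=\gamma_1$, Theorems 1 and 4 agree up to an absolute factor whenever $\mathcal N_kR/k\le D\le\mathcal N_kR$. For fixed $D>0$ and positive nonincreasing $\varphi$, this holds for all large $k$, because $\mathcal N_k\to\infty$ and $\mathcal N_k^2=O(k)$. By (2), the lower bound also applies to restricted gaps on sets containing $z^*$.

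For $\varphi(\lambda)=\lambda^{1-s}$ with $s\ge1$, we have $\mathcal N(\theta)^2\ge\theta^{2/(1+s)}$. Letting $\lambda\uparrow\omega$ in the tail bound shows that the instance above has $\||K|^sx^*\|\le1$. The exponent $2s/(1+s)$ in Theorem 2 is thus optimal. The case $s=1$ shows that bounds in the graph norms alone do not permit a worst-case rate better than $1/k$.

### 4.2. Necessity of the implicit step

**Proposition 3.** *Let $X=Y=\mathbb R^{3k+3}$, $G=0$ and $F=\frac12\|\cdot-f\|^2$ with $\|f\|=1$. Consider a deterministic method that accesses $K$ only through $k$ queries $(q,p)\mapsto(Kq,K^*p)$ and returns $\bar x$. Then there is an operator $K$ for which (1) has a saddle point with*

$$\|x^*\|,\ \|y^*\|,\ \|K^*y^*\|\le1,\qquad t(x^*,\cdot)=0,\qquad \|\bar x-x^*\|^2\ge\frac1{4(k+1)} .$$

*Proof.* Let $n=2k+2$. For orthonormal systems $e_1=f,e_2,\dots,e_n$ and $h_1,\dots,h_{n-1}$, put

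$$Kx=\sqrt n\sum_{i=1}^{n-1}\langle x,e_i-e_{i+1}\rangle h_i,\qquad x^*=\frac1n\sum_{i=1}^ne_i,\qquad y^*=\frac1{\sqrt n}\sum_{i=1}^{n-1}\Big(1-\frac in\Big)h_i .$$

Then $Kx^*=0$ and $K^*y^*=f-x^*$. Hence $(x^*,y^*)$ is a saddle point with the stated norms and zero tail.

At the $l$-th query, extend the two systems by $e_{l+1}\perp q_1,\dots,q_l$ and $h_l\perp p_1,\dots,p_l$. Answer with the sum defining $K$ truncated at $i=l$. Afterwards, choose the remaining vectors orthogonal to all corresponding queries, with $e_{k+2},\dots,e_n$ also orthogonal to $\bar x$. Each choice imposes at most $3k+2$ linear conditions. The omitted terms vanish on the queries, so all answers are correct. Finally, $\|\bar x-x^*\|^2\ge(k+1)/n^2$. ∎

On the same instances, Theorem 1 with $x^0=0$, $y^0=0$ and $\lambda=\gamma=1$ gives $\|x^k-x^*\|^2\le C/k^2$ with an absolute constant $C$.

## 5. Summary and conclusions

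When linear solves with $I+\kappa K^*K$ are available, the worst-case complexity of (1) is determined by the effective norm. Douglas–Rachford steps combined with occasional smoothing attain this complexity. The table lists the rates for $\|x^k-x^*\|^2$ and for ergodic restricted gaps.

| Method | Operator | Condition on primal test points | Rate |
|---|---|---|---|
| Bredies–Sun [3] | bounded | bounded set | $\lVert K\rVert^2/k^2$ |
| sDR, constant cutoff | closed | tails bounded by $\varphi$ | $(1+\mathcal N_k^2)/k^2$ |
| sDR, growing cutoff | closed | smoothness $s>1$ | $\min\{k^{-2s/(1+s)},L^2/k^2\}$ |
| Parameter-free sDR | closed | tails bounded by $\varphi$ | $A_k^2(\log\log A_k)^3/k^2$ |
| Any deterministic method | worst case | tails bounded by $\varphi$ | at least $\mathcal N_k^2/k^2$ |

The numerical constants have not been optimized, and no gain is claimed when $\mathcal N_k$ is comparable to $\|K\|$. Weak convergence of the dual iterates is proved only for bounded $K$. The lower bounds concern worst-case operators, so a particular operator may admit better rates. It remains open whether the doubly logarithmic factor in Theorem 3 is necessary.
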